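# The Trade-off between Equivalence and Membership Queries for Multiplicity Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many membership queries are needed to learn a multiplicity tree automaton when the number of equivalence queries is limited. Given succinct counterexamples, the algorithm of Marušić and Worrell (2015) learns an automaton $A$ with $r$ states from $r+1$ equivalence queries and $O(|A|^2)$ membership queries. Their lower bound on the total number of queries is linear in $|A|$.

We show that, over every field and every fixed alphabet of rank $m\ge2$, the optimal number of membership queries for a Learner with $\lceil\beta r\rceil$ equivalence queries is $\Theta(r^{(m-1)\lceil1/\beta\rceil+2})$, for every constant $\beta>0$. Thus polynomially many membership queries reduce the number of equivalence queries by at most a constant factor. The lower bound holds for randomised Learners, arbitrary hypotheses, and minimal counterexamples.

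For deterministic Learners we also find the exact leading constant, including at the points where the exponent jumps. For example, over one nullary and one binary symbol, the optimal number of equivalence queries within a budget of $|A|^2$ membership queries is $(\frac13-\frac1{12}14^{-1/6}+o(1))\,r\approx0.2797\,r$.

## 1 Introduction

A multiplicity tree automaton maps trees to the elements of a field by evaluating one multilinear map at each node (Berstel and Reutenauer, 1982). Such automata can be learned in the model of Angluin (1988), in which a Learner asks a Teacher for single values of the target (*membership queries*) and for counterexamples to hypotheses (*equivalence queries*). The two kinds of query have very different costs. The first needs one evaluation of the target, while the second concerns all trees at once. It is therefore natural to ask how many queries of the first kind it takes to replace one of the second.

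Habrard and Oncina (2006) learn a target of dimension $r$ with at most $r+1$ equivalence queries. Marušić and Worrell (2015) keep this bound while allowing counterexamples to be compressed as DAGs. Their algorithm makes $|A|^2+|A|s$ membership queries, where $s$ bounds the DAG size of the counterexamples and $|A|$ is the size of the target. Over a fixed alphabet of rank $m$ we have $|A|=\Theta(r^{m+1})$. They also prove lower bounds of order $|A|$ on the total number of queries. These bounds count both kinds of query together, so they do not show whether $r+1$ can be improved.

For deterministic word automata the question is well understood. With polynomially many membership queries, the optimal number of equivalence queries is $\Theta(r/\log r)$ (Balcázar et al., 1994; Bshouty et al., 1996). Kruger et al. (2023) give further lower bounds for finite state machines, and Bisht et al. (2006) bound the total number of queries for multiplicity word automata. For deterministic tree automata, Kopystiański and Otop (2026) save equivalence queries by giving the Learner a rewriting system as advice. We know of no earlier trade-off for tree automata, weighted or unweighted, beyond what follows from the word case.

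Our first result, in Section 4, gives the order of the trade-off for every $m\ge2$. With $\lceil\beta r\rceil$ equivalence queries, the optimal number of membership queries is
$$\Theta\big(r^{(m-1)\lceil1/\beta\rceil+2}\big).$$
For binary trees the first steps of this staircase are as follows.

| Range of $\beta$ | $[1,\infty)$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ |
|---|---|---|---|---|
| Membership queries | $\Theta(r^3)$ | $\Theta(r^4)$ | $\Theta(r^5)$ | $\Theta(r^6)$ |

Saving one per cent of the equivalence queries thus has the same order of cost as saving half of them, namely $|A|^2/r^2$. With $e=o(r)$ equivalence queries the cost is $r^{(1+o(1))(m-1)r/e}$. In particular, the logarithmic saving available for words is impossible for trees.

Our second result, in Section 5, describes the passage from one step to the next. For deterministic Learners with $cr^\alpha$ membership queries, where $c>0$ and $\alpha>m+1$, we determine the optimal number of equivalence queries up to a factor $1+o(1)$. Between the thresholds we also obtain the second-order term. The lower bound needs targets in which almost every state can serve both as an argument and as the result of a hidden transition. One query can then use a hidden transition at many nodes, and so could test several candidates at once. We prevent this by keeping the incidence graph of the target free of short cycles. The targets are deterministic tree automata, so the lower bound also applies to the class learned by Drewes and Högberg (2003).

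Section 5 also treats large alphabets with $r$ fixed. There, $e$ equivalence queries call for $\Theta(|A|^{\lceil r/e\rceil})$ membership queries. Hence a deterministic Learner that improves $r+1$ to $r-1$ must have quadratic query complexity.

The matching upper bounds are proved in Section 3, by combining known techniques. We use the hypotheses and the counterexample analysis of Marušić and Worrell (2015). We add only one column at a time, as do Rivest and Schapire (1993) and Beimel et al. (2000) for words. Before each equivalence query we test the hypothesis to a fixed depth. Such look-ahead underlies the trade-off for words, and its analysis goes back to the test suites of Vasilevskii (1973) and Chow (1978); see Kocsis and Rot (2025) and Kocsis et al. (2026) for weighted and more general versions. Our lower bounds start from the idea of hiding passwords in the target (Angluin, 1981; Balcázar et al., 1994). The difference is that on trees the states already learned supply the letters of the passwords.

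## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $\mathbb F$ is an arbitrary field.

### 2.1 Finite Trees

Let $\Sigma$ be a finite ranked alphabet, with $\Sigma_l$ the set of symbols of rank $l$. We assume that $\Sigma_0\neq\emptyset$ and that the largest rank is $m\ge2$. Except in Section 5.4, the alphabet is fixed and asymptotic notation refers to $r\to\infty$.

We write $T_\Sigma$ for the set of trees over $\Sigma$, and $\mathit{Sub}(t)$ for the set of subtrees of $t$. A *context* $c$ is a tree with exactly one leaf labelled by the extra symbol $\Box$. Replacing that leaf by $t$ gives $c[t]$.

Two sequences occur throughout:
$$d_k=k(m-1)+2,\qquad a_k=\frac{|\Sigma_m|^k}{k(m-1)+1}\binom{mk}{k}.$$
By the Fuss–Catalan formula, $a_k$ counts the ordered $m$-ary trees with $k$ inner nodes labelled from $\Sigma_m$ and with unlabelled leaves. Each such tree has $d_k-1$ leaves. Note that $d_1=m+1\ge3$.

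### 2.2 Multiplicity Tree Automata

A *multiplicity tree automaton* (MTA) $A=(n,\Sigma,\mu,\gamma)$ of *dimension* $n$ has a matrix $\mu(\sigma)\in\mathbb F^{n^l\times n}$ for each $\sigma\in\Sigma_l$, and a vector $\gamma\in\mathbb F^{n\times1}$. Its size $|A|$ is the total number of their entries. It *recognises* the series $\|A\|(t)=\mu(t)\gamma$, where
$$\mu(\sigma(t_1,\dots,t_l))=(\mu(t_1)\otimes\cdots\otimes\mu(t_l))\,\mu(\sigma)$$
and $\otimes$ is the Kronecker product.

The *Hankel matrix* of $f:T_\Sigma\to\mathbb F$ has entries $H_{t,c}=f(c[t])$. If $f=\|A\|$, then $H$ has rank at most $n$, because $f(c[t])$ is a linear function of $\mu(t)$ for each $c$.

An ordinary bottom-up tree automaton, with rules $\sigma(q_1,\dots,q_l)\to q$, becomes an MTA if we give weight $1$ to its rules and final states and weight $0$ to everything else. If no tree has two accepting runs, this MTA recognises the characteristic function of the accepted language, over every field. Our deterministic automata may be partial.

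### 2.3 DAG Representations and Derivations

The *DAG size* of a tree $t$ is $|\mathit{Sub}(t)|$, the number of nodes in its smallest DAG representation.

A *derivation* from a finite set $X\subseteq T_\Sigma$ is a sequence of trees $u_1,\dots,u_j$ in which all immediate subtrees of each $u_i$ belong to $X\cup\{u_1,\dots,u_{i-1}\}$. Let $T_k(X)$ consist of $X$ and all trees that occur in derivations from $X$ of length at most $k$. The following closure argument is standard (cf. Seidl, 1990).

**Lemma 1.** *Let $(n,\Sigma,\mu,\gamma)$ be an MTA, and let $\mu(X)$ span a space of dimension $p$. There is a derivation $u_1,\dots,u_j$ from $X$, with $j\le n-p$, such that the span of $\mu(X\cup\{u_1,\dots,u_j\})$ contains $\mu(t)$ for every tree $t$.*

*Proof.* Start with $U=X$. While some tree $u$ has all its immediate subtrees in $U$ and has $\mu(u)$ outside the span of $\mu(U)$, add $u$ to $U$. This stops within $n-p$ steps. By multilinearity, the final span is closed under the maps of all symbols, including the nullary ones. ∎

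The difference of two MTAs of dimensions $n_1$ and $n_2$ is recognised by an MTA of dimension $n_1+n_2$. Applying Lemma 1 to it with $X=\emptyset$ shows that inequivalent MTAs differ on a tree of DAG size at most $n_1+n_2$.

Let $N_k(n)$ be the maximum of $|T_k(X)|$ over all sets $X$ with $|X|\le n$.

**Lemma 2.** *For $k\ge1$ we have $N_k(n)\le2(2^m|\Sigma|)^k(n+k)^{d_k-1}$. For fixed $k$ and $n\to\infty$, we have $N_k(n)\le(a_k+o(1))\,n^{d_k-1}$.*

*Proof.* Let $u$ be the last tree of a derivation of length at most $k$. View the derivation as a DAG in which each argument of a step points to an earlier step or to an element of $X$. A depth-first search through the steps, starting at $u$, gives a search tree with $j\le k$ nodes labelled from $\Sigma$. At most $jm-(j-1)$ argument positions are not edges of the search tree, and each of these points to one of at most $n+k$ objects. These data determine $u$.

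A search tree is specified by listing, in preorder, the label of each node and the set of its argument positions that are tree edges. Letting the term $j=0$ account for $X$, we get
$$N_k(n)\le\sum_{j=0}^k(2^m|\Sigma|)^j(n+k)^{j(m-1)+1},$$
which gives the first bound. A search tree leaves $k(m-1)+1$ positions free only if it has $k$ nodes, all of rank $m$. There are $a_k$ such trees, which gives the second bound. ∎

### 2.4 The Learning Model

The Learner knows $\Sigma$, $\mathbb F$, and $r\ge1$. The target $f$ is recognised by an MTA of dimension at most $r$. A membership query on $t$ returns $f(t)$. An equivalence query on an MTA $A$, of any dimension, returns YES if $\|A\|=f$. Otherwise it returns a tree $z$ with $\|A\|(z)\neq f(z)$, together with $f(z)$. The Learner succeeds on receiving YES, and this last query is counted. Our lower bounds place no limit on the Learner's running time or on the size of its queries.

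A Teacher is *succinct* if every counterexample to a hypothesis of dimension $n$ has DAG size at most $r+n$. By Section 2.3, this includes every Teacher that returns counterexamples of minimal DAG size.

Consider deterministic Learners that succeed for every target and every succinct Teacher. We define:

- $\mathrm{MQ}(r,e)$, the least worst-case number of membership queries of such a Learner that makes at most $e$ equivalence queries;
- $\mathrm{EQ}(r,M)$, the least worst-case number of equivalence queries of such a Learner that makes at most $M$ membership queries.

## 3 The Learning Algorithm

This section gives the upper bounds that Sections 4 and 5 will match.

### 3.1 The Algorithm

The algorithm keeps a set of trees $X=\{t_1,\dots,t_n\}$ and a set $Y$ of $n$ contexts, such that $\Box\in Y$ and the submatrix $H_{X,Y}$ of the target's Hankel matrix is invertible. In particular $n\le r$. The *hypothesis* $A=(n,\Sigma,\mu,\gamma)$ is defined by $\gamma=H_{X,\Box}$ and
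$$\mu(\sigma)_{(i_1,\dots,i_l)}\,H_{X,Y}=H_{\sigma(t_{i_1},\dots,t_{i_l}),Y}\qquad(\sigma\in\Sigma_l,\ i_1,\dots,i_l\in[n]).\tag{1}$$
A tree $t$ is *good* for $A$ if $H_{t,Y}=\mu(t)H_{X,Y}$, and *bad* otherwise. The column $\Box$ shows that $\|A\|(t)=f(t)$ for good $t$, so every counterexample is bad.

There are two integer parameters, $k\ge1$ and $0\le x\le r$. A hypothesis of dimension $n\ge1$ is tested to depth $\kappa(n)$, where $\kappa(n)=k+1$ if $n\le x$ and $\kappa(n)=k$ otherwise. No membership query is repeated.

> **Algorithm $\mathsf{Lookahead}(k,x)$**
>
> 1. Query $f$ on $T_k(\emptyset)$, and let $z$ be a tree there with $f(z)\ne0$. If there is none, make an equivalence query on the automaton of dimension $0$; halt on YES, and otherwise let $z$ be the counterexample. Set $X=\{z\}$, $Y=\{\Box\}$, and $Z=\mathit{Sub}(z)$.
> 2. Let $W=Z\cup T_{\kappa(n)}(X)$, where $n=|X|$. Query $H_{W,Y}$ and construct the hypothesis $A$.
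> 3. If $W$ contains a bad tree, find $\tau$ and $c'$ as in Lemma 3. Add $\tau$ to $X$, $c'$ to $Y$, and $\mathit{Sub}(\tau)$ to $Z$, and go to Step 2.
> 4. Make an equivalence query on $A$, and halt on YES. Otherwise add all subtrees of the counterexample to $Z$, and go to Step 2.

The set $Z$ contains $X$ and is closed under subtrees, so $W$ is closed under subtrees too. Since $T_1(X)\subseteq W$, Step 2 obtains all entries needed in (1).

### 3.2 Correctness Proof

We first show that Step 3 can be carried out. The telescoping sum below is taken from the correctness proof of Marušić and Worrell (2015).

**Lemma 3.** *If $W$ contains a bad tree, then with at most $(m+1)n^m$ further membership queries one can find $\tau\in W$ and a context $c'$ such that $H_{X\cup\{\tau\},Y\cup\{c'\}}$ is an invertible matrix of order $n+1$.*

*Proof.* Choose a bad tree $t=\sigma(\tau_1,\dots,\tau_l)\in W$ all of whose immediate subtrees are good. Nullary symbols are good by (1), so $l\ge1$. Choose $c\in Y$ with $H_{t,c}\ne\mu(t)H_{X,c}$. For $0\le j\le l$, compute
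$$F_j=\sum_{i_1,\dots,i_j\in[n]}\Big(\prod_{p=1}^j\mu(\tau_p)_{i_p}\Big)\,f\big(c[\sigma(t_{i_1},\dots,t_{i_j},\tau_{j+1},\dots,\tau_l)]\big).$$
This takes at most $(m+1)n^m$ queries. We have $F_0=H_{t,c}$, and $F_l=\mu(t)H_{X,c}$ by (1). Hence $F_{j-1}\neq F_j$ for some $j$.

The difference $F_{j-1}-F_j$ is a linear combination of the known quantities
$$H_{\tau_j,c'}-\mu(\tau_j)H_{X,c'},\qquad c'=c[\sigma(t_{i_1},\dots,t_{i_{j-1}},\Box,\tau_{j+1},\dots,\tau_l)].$$
Choose $c'$ for which this quantity is nonzero, and put $\tau=\tau_j$. In the enlarged matrix, subtract from the new row the combination of the old rows with coefficients $\mu(\tau)$. As $\tau$ is good, the result vanishes on $Y$. It does not vanish at $c'$, so the matrix is invertible. ∎

Every counterexample is followed by the addition of a row, so the algorithm terminates with the answer YES. We next show that many rows are added between two equivalence queries.

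**Lemma 4.** *Let $A$ and $A'$, of dimensions $n$ and $n'$, be the hypotheses in two consecutive equivalence queries. If $n=0$ then $n'\ge k+1$. Otherwise $n'\ge n+\kappa(n')$.*

*Proof.* We use primes for the data of $A'$. The counterexample to $A$ lies in $Z'$, and is therefore good for $A'$. Thus $\|A'\|\neq\|A\|$.

Suppose that $n=0$. The trees in $T_k(\emptyset)$ have value $0$ under $f$ and are good for $A'$, so $\|A'\|$ vanishes on them. If $n'\le k$, then Lemma 1, applied to the empty set, gives $\|A'\|=0$. This is a contradiction.

Now let $n\ge1$, and put $\kappa=\kappa(n')\le\kappa(n)$. Every tree in $T_\kappa(X)$ is good for both hypotheses. With $P=H_{X',Y}H_{X,Y}^{-1}$, it follows that
$$\mu(t)=\mu'(t)P\qquad\text{for all }t\in T_\kappa(X).\tag{2}$$
Since the trees of $X$ are good for $A'$, the set $\mu'(X)$ consists of $n$ distinct unit vectors.

Suppose that $n'-n<\kappa$. By Lemma 1, a derivation of length less than $\kappa$ extends $X$ to a set $U$ such that $\mu'(U)$ spans all vectors $\mu'(t)$. Both $U$ and the trees whose immediate subtrees lie in $U$ belong to $T_\kappa(X)$. Hence (2) gives
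$$(v_1\otimes\cdots\otimes v_l)\,\mu'(\sigma)P=(v_1P\otimes\cdots\otimes v_lP)\,\mu(\sigma)$$
for all $\sigma\in\Sigma_l$ and $v_1,\dots,v_l\in\mu'(U)$. By multilinearity this identity extends to the span of $\mu'(U)$. Induction on trees now gives $\mu(t)=\mu'(t)P$ for every $t$. Finally, $P\gamma=\gamma'$ because $\Box\in Y$. So $\|A\|=\|A'\|$, a contradiction. ∎

### 3.3 Complexity Analysis

**Theorem 5.** *Suppose that all counterexamples have DAG size at most $s$. Then $\mathsf{Lookahead}(k,x)$ makes at most*
$$xN_{k+1}(x)+rN_k(r)+r^2(s+k+1)+(m+1)r^{m+1}$$
*membership queries and at most $\frac rk-\frac{x}{k(k+1)}+3$ equivalence queries. If $x=0$, it makes at most $\lceil r/k\rceil$ equivalence queries.*

*Proof.* The sets $X$, $Y$, and $Z$ only grow. So the tests of depth $k+1$ take at most $xN_{k+1}(x)$ queries in all. The tests of depth $k$, including Step 1, take at most $rN_k(r)$.

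There are at most $r$ counterexamples, each adding at most $s$ trees to $Z$. Each row adds at most $k+1$ further trees. Thus $H_{Z,Y}$ has at most $r^2(s+k+1)$ entries. Lemma 3 is applied fewer than $r$ times, which accounts for the last term.

By Lemma 4, at most $\frac{x}{k+1}+1$ submitted hypotheses have dimension in $[1,x]$, and at most $\frac{r-x}k+1$ have larger dimension. At most one has dimension $0$. Adding these gives the first bound on equivalence queries.

Lemma 4 also shows that, for $i\ge2$, the $i$th submitted hypothesis has dimension at least $(i-1)k+1$. Hence $i\le\lceil r/k\rceil$. ∎

For a succinct Teacher we may take $s=2r$.

## 4 Lower Bounds for Randomised Learners

In this section we determine the order of $\mathrm{MQ}(r,e)$. The hard targets are characteristic functions of finite languages.

### 4.1 The Targets

Fix $\sigma_0\in\Sigma_0$ and $\sigma_m\in\Sigma_m$, and define
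$$\alpha_0=\sigma_0,\qquad\alpha_i=\sigma_m(\sigma_0,\dots,\sigma_0,\alpha_{i-1})\quad(i\ge1).$$
Let $b\ge1$ and $k\ge0$, and put $d=d_{k+1}$. Given $I=(i_1,\dots,i_d)\in[b]^d$, let $w_0=\alpha_{i_1}$. For $j=1,\dots,k+1$, let $w_j$ have root $\sigma_m$ and first argument $w_{j-1}$. Its remaining arguments are the next $m-1$ trees of the list $\alpha_{i_2},\dots,\alpha_{i_{d-1}}$. Finally put
$$u_I=\sigma_m(w_{k+1},\alpha_{i_d},\dots,\alpha_{i_d}).$$
The $b^d$ trees $u_I$ are distinct. We call them *passwords*.

**Lemma 6.** *The characteristic function of any set of $h$ passwords is recognised by an MTA of dimension $2b+2+hk$.*

*Proof.* Take states $p_0,\dots,p_b$, with rules $\sigma_0\to p_0$ and $\sigma_m(p_0,\dots,p_0,p_{i-1})\to p_i$. Only $\alpha_i$ reaches $p_i$. Add states $q_1,\dots,q_b$, a final state $q_f$, and rules $\sigma_m(q_i,p_i,\dots,p_i)\to q_f$.

For each chosen password $u_I$, add $k$ private states and $k+1$ rules. These take $w_1,\dots,w_k$ to the private states and $w_{k+1}$ to $q_{i_d}$. Each chosen password has exactly one accepting run, and no other tree has any. ∎

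### 4.2 The Order of the Trade-off

Enumerate $T_\Sigma$ in order of nondecreasing DAG size, breaking ties in any fixed way. The *minimal Teacher* returns the first counterexample in this enumeration.

**Proposition 7.** *Let $2b+2+hk\le r$ and $1\le e\le h$. Suppose that, for every set of $h$ passwords, a randomised Learner succeeds against the minimal Teacher with probability at least $1/2$, using at most $e$ equivalence queries and $M$ membership queries. Then*
$$M\ge\frac{h-e+1}{8}\left\lfloor\frac{b^{d_{k+1}}}{h}\right\rfloor-2h.$$

*Proof.* Let $L=\lfloor b^{d_{k+1}}/h\rfloor$, which we may assume is positive. List the passwords in the Teacher's order, and take $h$ consecutive blocks of $L$ passwords each. Choose a *secret* uniformly and independently in each block, and let $f$ be the characteristic function of the set of secrets. By averaging, we can fix the Learner's coins so that it succeeds with probability at least $1/2$ over this choice.

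We answer the queries while exposing the secrets gradually. A block is *open* until its secret is exposed. A *probe* tests whether a given password in an open block is its secret. We expose the secret if the probe succeeds, and also as soon as at least $L/2$ probes in that block have failed.

A membership query can be answered with at most one probe. To answer an equivalence query on $A$, go through the open blocks in order and proceed as follows.

- If the restriction of $\|A\|$ to the block is the characteristic function of one password, probe that password. If the probe succeeds, continue with the next open block.
- If the restriction has any other form, or if the probe fails, expose the secret of this block and stop. Call this a *forced* exposure.

If the procedure stops at a block, that block contains a counterexample, and $f$ is known on all trees up to the end of the block. If it does not stop, all of $f$ is known. In both cases the minimal Teacher's answer is determined by what has been exposed.

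There are at most $M+h+e\le M+2h$ probes. Given the history, the secret of an open block is uniform among its unprobed passwords, of which there are more than $L/2$. So the expected number of successful probes is at most $2(M+2h)/L$. The number of blocks with at least $L/2$ failed probes is also at most $2(M+2h)/L$. Hence the expected number of unforced exposures is at most $4(M+2h)/L$.

A query answered YES forces no exposure and leaves no block open. A successful run therefore has at most $e-1$ forced exposures, and at least $h-e+1$ unforced ones. Thus $(h-e+1)/2\le4(M+2h)/L$, as required. ∎

**Theorem 8.** *Over every field and every fixed alphabet of rank $m\ge2$:*

1. *For every constant $\beta>0$, we have $\mathrm{MQ}(r,\lceil\beta r\rceil)=\Theta\big(r^{(m-1)\lceil1/\beta\rceil+2}\big)$.*
2. *If $1\le e=o(r)$, then $\mathrm{MQ}(r,e)=r^{(1+o(1))(m-1)r/e}$.*

*Both lower bounds hold for randomised Learners that succeed with probability at least $1/2$ against the minimal Teacher.*

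*Proof.* (1) Let $K=\lceil1/\beta\rceil$. By Theorem 5 and Lemma 2, $\mathsf{Lookahead}(K,0)$ makes at most $\lceil r/K\rceil\le\lceil\beta r\rceil$ equivalence queries and $O(r^{d_K})$ membership queries.

For the lower bound put $k=K-1$, so that $k\beta<1$. Choose $\eta>0$ with $2\eta+k(\beta+\eta)<1$. For large $r$, Proposition 7 applies with $b=\lfloor\eta r\rfloor$, $h=\lceil(\beta+\eta)r\rceil$, and $e=\lceil\beta r\rceil$. It gives $M=\Omega(r^{d_K})$.

(2) Let $K=\lceil r/e\rceil$, so that $K\le r$ and $K\to\infty$. Then $\mathsf{Lookahead}(K,0)$ makes at most $e$ equivalence queries. By the first bound of Lemma 2, the logarithm of its number of membership queries is at most $(m-1)K\log r+O(K+\log r)$.

For the lower bound, apply Proposition 7 with $h=e$, $b=\lfloor r/\log r\rfloor$, and $k=\lfloor(r-2b-2)/e\rfloor$. Here $k=(1-o(1))r/e$ and $\log b=(1-o(1))\log r$, so $\log M\ge(1-o(1))(m-1)(r/e)\log r$. ∎

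For $\beta\ge1$ the lower bound has the same order as that of Marušić and Worrell (2015). For every $\beta<1$ it is larger by a power of $r$.

## 5 The Exact Trade-off

Lemma 6 spends separate states on the arguments of the hidden rules, on their results, and on the passwords. This loses a constant factor. We now build a target in which the states of earlier passwords are reused in both of the other roles.

### 5.1 Automata without Short Cycles

Let $\Gamma$ consist of $\Sigma_m$ and $b$ new nullary symbols, called *atoms*. We consider ordinary tree automata $D$ over $\Gamma$ that have one final state and in which each atom reaches its own non-final state. From now on, a *rule* of $D$ means a rule $\sigma(q_1,\dots,q_m)\to q$ with $\sigma\in\Sigma_m$. Its *arguments* are $q_1,\dots,q_m$ and its *result* is $q$. We write $L(D)$ for the accepted language, and call $D$ *trim* if every state occurs in an accepting run.

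The *incidence graph* $G(D)$ is the bipartite multigraph on states and rules that has one edge for each occurrence of a state in a rule. We call $D$ *sparse* if $G(D)$ has no cycle of length at most $8$, where two parallel edges form a cycle of length $2$. A sparse automaton has the following properties.

- **(S1)** No state occurs twice in a rule.
- **(S2)** Two distinct rules share at most one state.
- **(S3)** Two states are joined by at most one path of length $4$.

Since $m\ge2$, property (S2) implies that $D$ is deterministic.

To return to the alphabet $\Sigma$, let $\iota:T_\Gamma\to T_\Sigma$ replace the $i$th atom by $\alpha_i$, for $i\in[b]$. The first immediate subtree of $\iota(t)$ equals $\sigma_0$ exactly when $t$ is an atom. It follows by induction that $\iota$ is injective. Let $f_D$ be the characteristic function of $\iota(L(D))$.

If $D$ is sparse and has $n$ states, then $\iota(L(D))$ is accepted by a deterministic automaton with $n+b+1$ states. Indeed, add the states $p_0,\dots,p_b$ and their rules from Lemma 6, and allow $p_i$ in place of the state of the $i$th atom as an argument of any rule of $D$. Thus $f_D$ is recognised by an MTA of dimension $n+b+1$.

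Let $j\ge2$. A *$j$-graft* $\nu$ for $D$ consists of a *pattern* and a *destination*. The pattern is a tree with $j$ inner nodes labelled from $\Sigma_m$ and with leaves labelled by states of $D$. The destination is a state of $D$. The leaf labels and the destination are the $d_j$ *contacts* of $\nu$.

The automaton $D+\nu$ has a new state for each of the $j-1$ inner nodes of the pattern other than the root. The root is assigned the destination. For each of the $j$ inner nodes there is a new rule, which leads from the states of its children to its own state.

Fix an integer $\Delta\ge2$. A graft is *admissible* if its $d_j$ contacts have degree less than $\Delta$ and are pairwise at distance at least $8$ in $G(D)$. In particular, they are distinct.

**Lemma 9.** *Let $D$ be sparse and trim, with all states of degree at most $\Delta$. If $\nu$ is admissible, then $D+\nu$ has the same three properties, and $L(D)\subsetneq L(D+\nu)$.*

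*Proof.* The new edges form a tree that meets $G(D)$ only in the contacts. So a new cycle contains both a new edge and a path of $G(D)$ between two distinct contacts. Its length therefore exceeds $8$. The degree of each contact rises by one, and the new states have degree $2$.

Since $D$ is trim, we can replace the leaves of the pattern by trees that reach those states, and place the result in a context accepted from the destination. The resulting tree has an accepting run through all the new states. As $D+\nu$ is deterministic, this tree is not in $L(D)$. ∎

**Lemma 10.** *Fix $j\ge2$ and $0<\varepsilon<1/2$, and let $\Delta=\lceil2(m+1)/\varepsilon\rceil$. Suppose that $D$ has $n$ states, all of degree at most $\Delta$, and at most $2n$ rules. If $n$ is large enough in terms of $j$, $m$, and $\varepsilon$, then $D$ has at least $a_j((1-2\varepsilon)n)^{d_j}$ admissible $j$-grafts.*

*Proof.* The degrees of the states sum to at most $2(m+1)n$, so at most $\varepsilon n$ states have degree $\Delta$. At most $C=\sum_{i=0}^3(m\Delta)^i$ states lie at distance less than $8$ from a given state. Choose the pattern without its leaf labels in one of $a_j$ ways, and then choose the contacts one at a time. Each contact has at least $(1-\varepsilon)n-d_jC$ possible values. ∎

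### 5.2 A Query Excludes at Most One Graft

The next lemma is the main step. The tree in its statement is arbitrary, and an accepting run on it may use the graft many times.

**Lemma 11.** *Let $D$ be sparse, let $j\ge2$, and let $t\in T_\Gamma\setminus L(D)$. There is at most one admissible $j$-graft $\nu$ such that $t\in L(D+\nu)$.*

*Proof.* Call a node of $t$ *blocked* if $D$ has no run on the subtree at that node. Call it *marked* if there are exactly $j$ blocked nodes at or below it. These notions do not depend on a graft. Ancestors of blocked nodes are blocked, so no marked node lies strictly below another. We call the states and rules of $D$ *old*.

*The pattern is determined.* Consider the accepting run of $D+\nu$ on $t$, for an admissible $j$-graft $\nu$. Each new state is non-final, is the result of exactly one rule, and occurs exactly once as an argument. Hence the nodes at which new rules are applied split into disjoint *copies* of the inner part of the pattern. A copy is a connected set of $j$ nodes. Its top node carries the destination, and its other nodes carry new states. Since $D+\nu$ is deterministic, a node is blocked if and only if some node of a copy lies at or below it.

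We claim the following.

- **(a)** If a blocked node carries an old state, then there is a marked node at or below it.
- **(b)** If $v$ is marked, then the blocked nodes at or below $v$ form one copy, with top $v$.

For (a), let $v$ be such a node. A copy that meets the subtree at $v$ cannot have its top strictly above $v$, since $v$ would then carry a new state. So the subtree contains the top of a copy. Choose a lowest such top. No other copy meets the subtree at this top, so the top is marked.

For (b), suppose first that some copy has its top at or below $v$. Its $j$ nodes are blocked, so they are all the blocked nodes of the subtree, and they include $v$. Otherwise every copy that meets the subtree passes through $v$, so there is just one such copy. Each blocked node of the subtree lies on a path from $v$ to a node of this copy, and so belongs to the copy. Counting its top, the copy then has more than $j$ nodes, which is impossible.

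The root of $t$ is blocked, since the accepting run is not a run of $D$, and it carries an old state. By (a), there is a marked node. By (b), the blocked nodes at or below it give the shape and the symbols of the pattern. The leaf labels are the states that $D$ assigns to their unblocked children. Thus $t$ determines the pattern.

*The destination is determined.* Suppose that admissible $j$-grafts $\nu$ and $\nu'$, with destinations $q\ne q'$, both lead to acceptance of $t$. We compare the two accepting runs. By (b), every marked node carries $q$ in the first run and $q'$ in the second.

If a node has a marked node at or below it, define its *level* as the greatest distance to such a node. Other nodes have no level. The nodes of level $0$ are exactly the marked nodes. We use two observations.

- **(c)** A rule of $D+\nu$ is old if one of its arguments is an old state at distance less than $8$ from $q$ in $G(D)$. The same holds for $D+\nu'$ and $q'$. This follows from admissibility.
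- **(d)** If both runs apply old rules at a node, then they agree on each child that has no level. Indeed, such a child carries an old state, and so is unblocked by (a).

Consider a node of level $1$. It has a marked child, so by (c) the two runs apply old rules $R$ and $R'$ at it. These rules are distinct, since $q\ne q'$. By (S1), only one child is marked. As $m\ge2$, there is another child, and it has no level. By (d), both runs give that child the same state $p$. Thus
$$q,\ R,\ p,\ R',\ q'$$
is a path of length $4$ in $G(D)$. By (S3), the rules $R$ and $R'$ are the same at all nodes of level $1$. Let $y$ and $y'$ be their results. Since $R$ and $R'$ already share $p$, (S1) and (S2) give $y\ne y'$.

The runs therefore disagree at every node of level $0$ or $1$. They agree at the root, so the root has level at least $2$. Hence some node $v$ has level exactly $2$.

The node $v$ has a child of level $1$, which carries $y$ in the first run and $y'$ in the second. These states are at distance $2$ from $q$ and $q'$, respectively. By (c), the runs apply old rules $S$ and $S'$ at $v$, and $S\ne S'$ because $y\ne y'$. Also $S\ne R$ by (S1), since $y$ is an argument of $S$ and the result of $R$. Now consider another child of $v$.

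- If it has level $0$, then $S$ and $R$ share both $q$ and $y$, contrary to (S2).
- If it has level $1$, then $y$ occurs twice in $S$, contrary to (S1).
- If it has no level, then by (d) both runs give it the same state $p'$. Then $y,S,p',S',y'$ and $y,R,p,R',y'$ are different paths of length $4$, contrary to (S3).

Each case is impossible, so $q=q'$. ∎

### 5.3 The Optimal Number of Equivalence Queries

**Theorem 12.** *Fix a field, an alphabet of rank $m\ge2$, and an integer $k\ge1$. Let $M=M(r)$ satisfy $M/r^{d_k}\to\infty$ and $M=O(r^{d_{k+1}})$, and put*
$$x=\min\Big\{r,\ (M/a_{k+1})^{1/d_{k+1}}\Big\}.$$
*Then*
$$\mathrm{EQ}(r,M)=\frac rk-(1+o(1))\,\frac{x}{k(k+1)}.$$
*The lower bound holds even if the target is known to be a deterministic tree automaton with at most $r$ states.*

*Proof.* The assumptions imply that $x\to\infty$, $M=O(x^{d_{k+1}})$, and $r=o(M)$. Fix $0<\varepsilon<1/6$, small enough that $2m\varepsilon<1$, and let $r$ be large.

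For the upper bound, run $\mathsf{Lookahead}(k,\lfloor(1-\varepsilon)x\rfloor)$. By Theorem 5 and Lemma 2, it makes at most
$$(a_{k+1}+o(1))\big((1-\varepsilon)x\big)^{d_{k+1}}+O(r^{d_k})\le M$$
membership queries, and at most $\frac rk-\frac{(1-\varepsilon)x}{k(k+1)}+4$ equivalence queries.

For the lower bound, consider a Learner that makes at most $M$ membership queries. We may assume that it makes at most $r$ equivalence queries. We describe a Teacher that maintains an automaton $D$, whose current number of states we denote by $n$. Let $\Delta$ be as in Lemma 10.

Let $\ell=\lceil\varepsilon x\rceil$ and $b=(m-1)\ell+1$. Take a tree over $\Gamma$ with $\ell$ inner nodes whose leaves are the $b$ distinct atoms. Initially $D$ accepts just this tree, and has one state for each of its $m\ell+1$ nodes. This automaton is trim, its incidence graph is a tree, and its states have degree at most $2$. Also $n+b+1\le r$, by the choice of $\varepsilon$.

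The Teacher answers membership queries according to $f_D$. On an equivalence query on $A$, it acts as follows.

1. If $\|A\|\ne f_D$, it returns a smallest DAG on which the two series differ.
2. If $\|A\|=f_D$ and $n+b+k+2>r$, it returns YES.
3. Otherwise it sets $j=k+2$ if $n<x/(1-3\varepsilon)$, and $j=k+1$ if not. It chooses an admissible $j$-graft $\nu$ such that $f_{D+\nu}$ agrees with all values announced so far. It replaces $D$ by $D+\nu$, and then answers as in Case 1, which is possible by Lemma 9.

We check that the graft in Case 3 exists. Each graft adds $j-1$ states and $j\le2(j-1)$ rules. Together with Lemma 9, this shows that Lemmas 10 and 11 apply at all times. A graft never changes a value $1$, or a value outside the image of $\iota$. By Lemma 11, each remaining announced value excludes at most one admissible $j$-graft. So at most $M+r=(1+o(1))M$ grafts are excluded.

If $j=k+2$, then $n\ge\varepsilon x$, and Lemma 10 provides $\Omega(x^{d_{k+2}})$ admissible grafts. This exceeds $M+r$, because $M=O(x^{d_{k+1}})$.

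If $j=k+1$, then $x<n\le r$, so $M=a_{k+1}x^{d_{k+1}}$. Lemma 10 provides at least
$$\Big(\frac{1-2\varepsilon}{1-3\varepsilon}\Big)^{d_{k+1}}M>M+r$$
admissible grafts. Thus the Teacher can always proceed.

The inequality $n+b+1\le r$ is preserved. At any time, therefore, $f_D$ is a legitimate target, and all answers given so far are those of a succinct Teacher for this target. The Learner must consequently reach Case 2 within its budget.

At that point the grafts have added at least $r-O(\varepsilon x)$ states, where the implied constant does not depend on $\varepsilon$. Each graft adds $k$ states, except for at most $\frac{x}{(1-3\varepsilon)(k+1)}+1$ grafts that add $k+1$. The number $g$ of grafts thus satisfies
$$kg\ge r-\frac{x}{k+1}-O(\varepsilon x).$$
Each graft is made at a different equivalence query. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

**Example 13.** Let $\Sigma$ have one nullary and one binary symbol. Then $d_k=k+2$, and $a_k$ is the $k$th Catalan number. With a succinct Teacher, the membership query bound of Marušić and Worrell (2015) is $M=|A|^2+2r|A|=(1+o(1))r^6$. Theorem 12, with $k=3$ and $a_4=14$, gives
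$$\mathrm{EQ}(r,M)=\Big(\frac13-\frac{14^{-1/6}}{12}+o(1)\Big)r\approx0.2797\,r.$$
The same value holds for $M=|A|^2$. For smaller budgets, with $M/r^3\to\infty$ and $M\le2r^4$, the case $k=1$ gives
$$\mathrm{EQ}(r,M)=r-\big(\tfrac12+o(1)\big)(M/2)^{1/4}.$$

### 5.4 Large Alphabets

Finally, we fix the dimension and let the alphabet grow. Here the bound $\lceil r/k\rceil$ of Theorem 5 cannot be lowered even by one without raising the exponent of the query complexity.

**Theorem 14.** *Fix $m\ge2$ and $1\le e\le r$. Let $\Sigma$ have one nullary symbol and $L$ symbols of rank $m$, so that an MTA $A$ of dimension $r$ has size $\Theta(L)$. Then, as $L\to\infty$,*
$$\mathrm{MQ}(r,e)=\Theta\big(|A|^{\lceil r/e\rceil}\big).$$

*Proof.* Let $K=\lceil r/e\rceil$. The upper bound follows from Theorem 5 and the first bound of Lemma 2, applied to $\mathsf{Lookahead}(K,0)$.

For the lower bound, the Teacher starts with a single state $q$, which is final, and the rule $\sigma_0\to q$. It answers according to its current automaton, giving counterexamples of minimal DAG size. Whenever a hypothesis is correct, it first enlarges the automaton. To do so, it chooses a set of $K$ unused symbols, lists them as $\tau_1,\dots,\tau_K$ according to a fixed order on $\Sigma$, and adds the rules
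$$\tau_i(q_{i-1},q,\dots,q)\to q_i\qquad(i\in[K]).$$
Here $q_0=q_K=q$, and the other states are new. The automaton stays deterministic, and its language grows strictly. After $e$ enlargements it has $1+e(K-1)\le r$ states.

A tree that becomes accepted contains all $K$ chosen symbols and no other unused symbol. Each announced value therefore excludes at most one choice. If the Learner makes at most $M$ membership queries and $M+e<\binom{L-eK}{K}$, the Teacher can consistently answer NO to the first $e$ equivalence queries. Hence $\mathrm{MQ}(r,e)=\Omega(L^K)$. ∎

## 6 Future Work

By Theorem 8, neither randomisation nor minimal counterexamples change the exponents of the trade-off. Either might change the constant in Theorem 12, which we have proved only for deterministic Learners and succinct Teachers. A randomised Learner can find some grafts by running only a fraction of the deeper tests. A minimal counterexample certifies the hypothesis on all smaller DAGs, and so can exclude many grafts at once.

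A second question concerns large counterexamples. The term $r^2s$ in Theorem 5 does not affect the order of our bounds for succinct Teachers, but it dominates when $s$ is large. We do not know how much of this dependence on the DAG size is necessary.
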